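\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\ind}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\title[Exponential integrability in models with explosive drift]{Sharp exponential integrability in models with explosive drift and Riemann--Liouville fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

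\begin{abstract}
We consider the equation $dX=(aX^{-\gamma}-bX)\,dt+\sigma\,dB^H$ on $[0,T]$, where $B^H$ is a Riemann--Liouville fractional Brownian motion, $1/2<H<1$ and $\gamma>1/H-1$. For $\gamma=1$, Mishura, Ralchenko and Yakovliev showed that the observed information about $a$ has finite mean, and used quasi-likelihood to bypass exponential moment conditions. We show how far this integrability can be improved. For $\gamma\ge1$, Novikov's condition for changing $a$ into $a'\ne a$ holds for small $T$ if $|a'-a|<a\sin\pi H$ and fails for every $T$ if $|a'-a|>a\sin\pi H$. When $b$ is not changed, the threshold is the same for all $T$ if $\gamma>1$, is of order $T^{1/2-H}$ for large $T$ if $\gamma=1$, and is zero if $\gamma<1$. Similar results hold for Kazamaki's condition and for moments of the likelihood ratio. The main tool is a maximal regularity inequality, with the best constant, for monotone differential equations in fractional Sobolev spaces.
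\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the likelihood of the positive process
\begin{equation}\label{eq:model}
X_t=X_0+a\int_0^tX_u^{-\gamma}\,du-b\int_0^tX_u\,du+\sigma B^H_t,
\qquad t\in[0,T].
\end{equation}
Here $X_0,a,\sigma>0$, $b\ge0$, and $B^H$ is a Riemann--Liouville fractional Brownian motion. Throughout,
\[
\tfrac12<H<1,\qquad s=H-\tfrac12,\qquad
\gamma=\frac{\alpha}{1-\alpha},\qquad 1-H<\alpha<1.
\]
The case $\alpha=1/2$, that is, $\gamma=1$, describes the square root of a fractional Cox--Ingersoll--Ross process. The observed information about $a$ is
\begin{equation}\label{eq:info}
\cI_T=\frac{1}{\sigma^2\Gamma(H+\frac12)^2}\int_0^T\bigl(D^{s}X^{-\gamma}\bigr)(t)^2\,dt,
\end{equation}
where $D^s$ is the Riemann--Liouville derivative.

For $\gamma=1$, Mishura, Ralchenko and Yakovliev \cite{MRY} constructed quasi-likelihood estimators of $a$ and $b$. Their statistic $A_T$ is a constant multiple of $\cI_T$, and their construction rests on the bound $\E\cI_T<\infty$ \cite[Lemma~1]{MRY}. They chose quasi-likelihood so as not to have to check the exponential-martingale conditions of Girsanov's theorem. It is left open whether these conditions are merely difficult to check or are false. For a change of $a$ into $a'$, Novikov's condition reads
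\begin{equation}\label{eq:nov}
\E\exp\bigl\{\tfrac12(a'-a)^2\cI_T\bigr\}<\infty .
\end{equation}

For Brownian noise, $\gamma=1$ and $a>\sigma^2/2$, the answer follows from an explicit Laplace transform (see, e.g., \cite{HK}): the critical value of $|a'-a|$ is $a-\sigma^2/2$, whatever the horizon. For fractional noise and linear drift, the Laplace transform of the information is also explicit \cite{BCS}. For H\"older or Lipschitz drifts, exponential moments are obtained from Fernique's theorem \cite{NO,LNT}. For singular drifts, the available results are inverse moments of $X$ and pathwise bounds by powers of a H\"older constant of the noise \cite{HNS,DMY}. As used in \cite{MRY}, they bound $\cI_T$ by a power of that constant which is much larger than two. This gives all polynomial moments of $\cI_T$, but it does not decide \eqref{eq:nov} for any $a'\ne a$.

Our main result describes the tail of $\cI_T$. For $\gamma>1$ we prove that
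\begin{equation}\label{eq:intro-tail}
\lim_{u\to\infty}\frac1u\log\Prob(\cI_T>u)=-\frac{a^2\sin^2\pi H}{2}
\end{equation}
for all $T$, $b$, $\sigma$ and $X_0$. The model of \cite{MRY} is critical. For $\gamma=1$ the tail is still exponential, and we bound its rate from both sides. The bounds converge to the constant in \eqref{eq:intro-tail} as $T\to0$, and both are of order $T^{1-2H}$ as $T\to\infty$. For $\gamma<1$ the logarithm of the tail is of order $-u^{2\alpha}$, and there are no exponential moments.

In particular, in the model of \cite{MRY}, condition \eqref{eq:nov} holds for small $T$ if $|a'-a|<a\sin\pi H$, and for no $T$ if $|a'-a|>a\sin\pi H$. In contrast to the Brownian case, it fails for every $a'\ne a$ once $T$ is large. Kazamaki's condition has the threshold $(a+a')\sin\pi H$ instead. Thus neither criterion can justify the likelihood on the whole parameter space. The laws are nevertheless equivalent, by a standard localization, and we find the critical moment of the likelihood ratio on short intervals. We do not treat the cases of equality in these thresholds.

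The constant comes from a deterministic result. If $\varphi$ is nondecreasing and Lipschitz, $\varphi(0)=0$ and $z(0)=0$, then
\begin{equation}\label{eq:intro-mr}
\cos(\pi s)\,\bigl\|D^s\varphi(z)\bigr\|_{L^2[0,T]}
\le\bigl\|D^s\bigl(\dot z+bz+\varphi(z)\bigr)\bigr\|_{L^2[0,T]},
\end{equation}
and $\cos\pi s=\sin\pi H$ is the best constant valid for all such $\varphi$. For $s=0$ this is the classical estimate of Br\'ezis \cite{Brezis}. Fractional time regularity for evolution inequalities was studied by Savar\'e \cite{Savare}, but we do not know an earlier source for \eqref{eq:intro-mr}.

Several known ideas enter the proofs. Test functions involving fractional time derivatives and the Hilbert transform go back to Kaplan \cite{Kaplan}, and our use of convexity is related to the inequality of C\'ordoba and C\'ordoba \cite{CC}. The number $1/\cos\pi s$ is familiar as the norm of the Riesz projection in $L^2$ with a power weight \cite{GK}. Tail bounds obtained from Gaussian isoperimetry and pathwise estimates along Cameron--Martin shifts appear in \cite{FO,CLL}. Our first lower bound uses the fact that a singular drift acts as a reflection on large scales; compare \cite{MY}.

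Section~\ref{sec:prelim} fixes notation and recalls the tools. Section~\ref{sec:mr} proves \eqref{eq:intro-mr} and constructs almost extremal functions. The tail of $\cI_T$ is studied in Section~\ref{sec:tail}, and the consequences for the likelihood are drawn in Section~\ref{sec:lik}.

\section{Preliminaries}\label{sec:prelim}

Let $W$ be a Wiener process and $B^H_t=\int_0^t(t-u)^{s}\,dW_u$. This process is $H$-self-similar and satisfies $\E(B^H_t-B^H_u)^2\le C|t-u|^{2H}$. Fix $\lambda$, depending only on $H$ and $\alpha$, with
\[
\max\{\tfrac12,1-\alpha\}<\lambda<H .
\]
The letters $c,C$ denote positive constants that depend only on $H$ and $\alpha$.

The paths of $B^H$ are a.s.\ $\lambda$-H\"older. If $\sigma B^H$ in \eqref{eq:model} is replaced by any $\lambda$-H\"older function $G$ with $G_0=0$, the equation has a unique strictly positive solution \cite[Theorem~1]{MRY}; see also \cite{DMY}. We call it the solution driven by $G$. It is again $\lambda$-H\"older.

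\begin{definition}
Let $I^s\phi(t)=\Gamma(s)^{-1}\int_0^t(t-u)^{s-1}\phi(u)\,du$ and $\cH_T=I^s(L^2[0,T])$. For $g=I^s\phi\in\cH_T$ we have $D^sg=\phi$, and we put
\[
[g]_T=\|D^sg\|_{L^2[0,T]},\qquad
\|g\|_T=\varsigma^{-1}[g]_T,\qquad
\varsigma=\sigma\Gamma(H+\tfrac12).
\]
We write $\int g$ for the function $t\mapsto\int_0^tg(u)\,du$.
\end{definition}

Adding $\varsigma^{-1}\int D^sg$ to $W$ adds $\int g$ to $\sigma B^H$. Hence the Cameron--Martin space of $\sigma B^H$ consists of the functions $\int g$ with $g\in\cH_T$, and the norm of $\int g$ is $\|g\|_T$. Also, $\cI_T=\|X^{-\gamma}\|_T^2$.

For an interval $J$, and with $\hat f(\omega)=\int f(t)e^{-i\omega t}\,dt$, let
\[
\cE_J(f)=\iint_{J\times J}\frac{|f(t)-f(u)|^2}{|t-u|^{1+2s}}\,dt\,du,
\qquad
|f|_s^2=\frac1{2\pi}\int_\R|\omega|^{2s}|\hat f(\omega)|^2\,d\omega .
\]
On the Sobolev space $H^s(\R)$ we have $|f|_s^2=c\,\cE_\R(f)$.

\begin{lemma}\label{lem:norms}
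\begin{enumerate}
\item[(i)] If $f\in H^s(\R)$ vanishes on $(-\infty,0)$, then its restriction to $[0,T]$ is in $\cH_T$ and $[f]_T\le|f|_s$. Every $g\in\cH_T$ has an extension $f$ of this kind with $|f|_s=[g]_T$. In particular, $\cE_{[0,T]}(g)\le C[g]_T^2$.
\item[(ii)] With $m=1/(1-H)$, we have $\|g\|_{L^m[0,T]}\le C[g]_T$. In particular, $\int g$ is $H$-H\"older.
\item[(iii)] If $\cP$ is a finite partition of $[0,T]$ into intervals, then
\[
[f]_T^2\le C\sum_{J\in\cP}\Bigl(|J|^{1-2s}\sup_Jf^2+\cE_J(f)\Bigr),
\]
and $f\in\cH_T$ whenever the sum is finite. In particular, $\lambda$-H\"older functions belong to $\cH_T$.
\item[(iv)] If $g_n,g\in\cH_T$ and $\int g_n\to\int g$ uniformly, then $[g]_T\le\liminf[g_n]_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
On functions vanishing on $(-\infty,0)$, the operator $D^s$ is the Fourier multiplier $(i\omega)^s$; see \cite[Section~7]{SMK}. This gives the first claim in (i). For the second, take $f=I^s(\ind_{[0,T]}D^sg)$. This function is $O(t^{s-1})$ at infinity and hence square integrable. Part (ii) is the Hardy--Littlewood theorem \cite[Theorem~5.3]{SMK}.

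For (iii), extend $f$ by zero and estimate $\cE_\R(f)$. If $t$ and $u$ are not in the same interval of $\cP$, use $|f(t)-f(u)|^2\le2f(t)^2+2f(u)^2$ together with
$\int_J\int_{\R\setminus J}|t-u|^{-1-2s}\,du\,dt=C|J|^{1-2s}$.
For (iv), any weak limit point $\phi$ of $D^sg_n$ in $L^2[0,T]$ satisfies $\int I^s\phi=\int g$, so $\phi=D^sg$.
\end{proof}

Let $\overline\Phi$ be the tail of the standard normal law, so that $\log\overline\Phi(r)\sim-r^2/2$. The first part of the next lemma is Borell's isoperimetric inequality \cite{Borell}. The second follows from the Cameron--Martin formula and the Neyman--Pearson lemma, by which the extremal set is a half-space.

\begin{lemma}\label{lem:gauss}
Let $\cA\subset C[0,T]$ be a Borel set.
\begin{enumerate}
\item[(i)] If $\Prob(\sigma B^H\in\cA)\ge\frac12$ and $r>0$, then, outside an event of probability at most $\overline\Phi(r)$, we can write $\sigma B^H=G+\int g$ with $G\in\cA$ and $\|g\|_T\le r$.
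\item[(ii)] If $g\in\cH_T$ and $\Prob(\sigma B^H+\int g\in\cA)\ge\frac12$, then $\Prob(\sigma B^H\in\cA)\ge\overline\Phi(\|g\|_T)$.
\end{enumerate}
\end{lemma}

For the solution $X$ driven by $G$ and for $\beta\in\R$, put
\[
F_\beta(G)=\|aX^{-\gamma}-\beta X\|_T,\qquad
\cT_\beta(u)=-\log\Prob\bigl(F_\beta(\sigma B^H)^2>u\bigr).
\]
Thus $\cT_0(u)=-\log\Prob(a^2\cI_T>u)$. Nonzero values of $\beta$ will be needed when both drift parameters are changed.

\begin{remark}[Scaling]\label{rem:scaling}
Let $d=(aT)^{1-\alpha}$. The process $X_{Tt}/d$, $t\in[0,1]$, solves \eqref{eq:model} with $(a,b,\sigma)$ replaced by $(1,bT,\varepsilon)$, where
\begin{equation}\label{eq:eps}
\varepsilon=\sigma a^{\alpha-1}T^{H+\alpha-1}.
\end{equation}
A drift $g(t)$ becomes $Tg(Tt)/d$, and its Cameron--Martin norm does not change. In statements about $F_0$ we may therefore assume that $a=T=1$ and $\sigma=\varepsilon$.
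\end{remark}

\section{Maximal regularity for monotone equations}\label{sec:mr}

\subsection{The inequality}

The point of the following estimate is that its constant does not depend on $\varphi$. It can therefore be applied to a singular drift, however close the solution comes to the singularity.

\begin{theorem}\label{thm:mr}
Let $b\ge0$, and let $\varphi\colon\R\to\R$ be nondecreasing and Lipschitz, with $\varphi(0)=0$. If $g\in\cH_T$ and
\begin{equation}\label{eq:ode}
\dot z+bz+\varphi(z)=g\quad\text{a.e.\ on }[0,T],\qquad z(0)=0,
\end{equation}
with $z$ absolutely continuous, then $\sin(\pi H)\,[\varphi(z)]_T\le[g]_T$.
\end{theorem}

\begin{proof}
Suppose first that $b>0$. Extend $g$ to $\R$ as in Lemma~\ref{lem:norms}(i), solve \eqref{eq:ode} on $[0,\infty)$, and set $z=0$ on $(-\infty,0)$. Multiplying the equation by $z$ and integrating gives $b\|z\|_{L^2}\le\|g\|_{L^2}$. Hence $z$ and $w=\varphi(z)$ belong to $H^1(\R)$, and $\dot z=g-bz-w\in H^s(\R)$.

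For real $f\in H^s(\R)$ define
\[
\mathcal B(f)=\frac{2s}{\Gamma(1-2s)}\int_0^\infty\frac{dr}{r^{1+2s}}\int_\R f(t)\bigl(w(t)-w(t-r)\bigr)\,dt
=\frac1{2\pi}\int_\R(i\omega)^{2s}\,\hat w(\omega)\overline{\hat f(\omega)}\,d\omega .
\]
The two expressions agree by the Plancherel and Fubini theorems, since $0<2s<1$. The real part of $(i\omega)^{2s}$ is $|\omega|^{2s}\cos\pi s$. Therefore
\begin{equation}\label{eq:B}
\mathcal B(w)=\cos(\pi s)\,|w|_s^2,\qquad \mathcal B(g)\le|g|_s\,|w|_s .
\end{equation}

We claim that $\mathcal B(z)\ge0$ and $\mathcal B(\dot z)\ge0$. The function $U(x)=\int_0^x\varphi$ is convex, and $U(z)$ is integrable. Hence, for $r\ge0$,
\[
\psi(r):=\int_\R w(t)\bigl(z(t)-z(t+r)\bigr)\,dt
\ge\int_\R\bigl(U(z(t))-U(z(t+r))\bigr)\,dt=0 .
\]
By a change of variable, the inner integral in $\mathcal B(z)$ equals $\psi(r)$. So $\mathcal B(z)\ge0$. Next, $\int_\R\dot zw=\int_\R(U(z))'=0$, and the inner integral in $\mathcal B(\dot z)$ is
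\[
\int_\R\dot z(t)\bigl(w(t)-w(t-r)\bigr)\,dt=-\int_\R w(t)\dot z(t+r)\,dt=\psi'(r).
\]
In particular, $|\psi'(r)|\le r\|\dot z\|_{L^2}\|\dot w\|_{L^2}$, so that $\psi(r)=O(r^2)$. Since $\psi$ is also bounded, integration by parts yields
\[
\int_0^\infty\frac{\psi'(r)}{r^{1+2s}}\,dr=(1+2s)\int_0^\infty\frac{\psi(r)}{r^{2+2s}}\,dr\ge0 .
\]
This proves the claim.

Applying $\mathcal B$ to the equation, we obtain $\mathcal B(w)\le\mathcal B(g)$. By \eqref{eq:B} and Lemma~\ref{lem:norms}(i),
\[
\cos(\pi s)[w]_T\le\cos(\pi s)|w|_s\le|g|_s=[g]_T ,
\]
and $\cos\pi s=\sin\pi H$. If $b=0$, note that $z$ is $H$-H\"older, so $z\in\cH_T$. Add $\delta z$ to both sides of \eqref{eq:ode}, apply the case already proved, and let $\delta\downarrow0$.
\end{proof}

\subsection{Almost extremal functions}

In the following example, $z$ is a path that descends to zero, and $v$ is a reflecting force that acts afterwards.

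\begin{lemma}\label{lem:extremal}
For all $T,\eta>0$, $b\ge0$ and $\beta\in\R$, there are nonnegative functions $z,v\in C_c^\infty(0,T)$ with $zv=0$ and
\[
[\dot z+bz-v]_T<(\sin\pi H+\eta)\,[v-\beta z]_T .
\]
\end{lemma}

\begin{proof}
For $\kappa\in(H,1)$ consider the nonnegative functions
\[
v(t)=\frac{t^{\kappa-1}e^{-t}}{\Gamma(\kappa)}\ind_{\{t>0\}},\qquad
z(t)=-\cos(\pi\kappa)\,\frac{|t|^{\kappa}e^{t}}{\Gamma(\kappa+1)}\ind_{\{t<0\}}.
\]
Their Fourier transforms are $(1+i\omega)^{-\kappa}$ and $-\cos(\pi\kappa)(1-i\omega)^{-\kappa-1}$. Thus $v\in H^s(\R)$, $z\in H^{1+s}(\R)$, and
\[
\frac{\hat v(\omega)-i\omega\hat z(\omega)}{\hat v(\omega)}
=1+\cos(\pi\kappa)\,\frac{i\omega}{1-i\omega}\,e^{2i\kappa\arctan\omega}.
\]
This ratio is bounded by $2$. As $\omega\to\pm\infty$, it tends, uniformly in $\kappa$, to $1-\cos(\pi\kappa)e^{\pm i\pi\kappa}$, which has modulus $\sin\pi\kappa$. As $\kappa\downarrow H$, the total mass of the measure $|\omega|^{2s}(1+\omega^2)^{-\kappa}\,d\omega$ tends to infinity, while its mass on each compact set stays bounded. Consequently,
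\[
|\dot z-v|_s/|v|_s\to\sin\pi H\qquad\text{as }\kappa\downarrow H .
\]

Fix $\kappa$ for which this quotient is less than $\sin\pi H+\eta$. Translate $v$ slightly to the right, multiply both functions by a wide smooth cutoff, and mollify. These operations change $v$ in $H^s$ and $z$ in $H^{1+s}$ by arbitrarily little. So the strict inequality persists for some nonnegative $z,v\in C_c^\infty(\R)$ with disjoint supports.

For $f\in C_c^\infty(\R)$ put $f_\ell(t)=f((t-T/2)/\ell)$. By scaling, $\ell^{s-1/2}[f_\ell]_T\to|f|_s$ as $\ell\downarrow0$. The derivative of $\ell z_\ell$ is $(\dot z)_\ell$, and the terms containing $b$ and $\beta$ carry an extra factor $\ell$. Hence the pair $(\ell z_\ell,v_\ell)$ has the required properties for small $\ell$.
\end{proof}

\section{Tail behavior of the observed information}\label{sec:tail}

\subsection{Lower bounds for the tail}

There are two ways to make the information large. The first is to follow a large multiple of the path constructed in Lemma~\ref{lem:extremal}.

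\begin{proposition}\label{prop:low1}
For every $\beta\in\R$, $\ \limsup_{u\to\infty}2\cT_\beta(u)/u\le\sin^2\pi H$.
\end{proposition}

\begin{proof}
Take $z,v$ from Lemma~\ref{lem:extremal} and put $g=\dot z+bz-v$. Fix a $\lambda$-H\"older path $G$ with $G_0=0$, and let $X$ be driven by $G+N\int g$, $N>0$. The difference $\Delta=X-Nz$ satisfies
\begin{equation}\label{eq:Delta}
\Delta_t=X_0+\int_0^t\bigl(aX_u^{-\gamma}-Nv(u)-b\Delta_u\bigr)\,du+G_t .
\end{equation}
Where $\Delta\ge1$, we have $X\ge1$, and the integrand is at most $a$. Where $\Delta\le0$, we have $Nz\ge X>0$, so $v=0$ and the integrand is positive. Integrating from the last visit to the level $1$ or $0$, or from time zero if there is no such visit, we get
\[
-2\sup|G|\le\Delta_t\le X_0+1+aT+2\sup|G|,\qquad t\in[0,T].
\]
These bounds do not depend on $N$. By \eqref{eq:Delta},
\[
\frac1N\int\bigl(aX^{-\gamma}-\beta X\bigr)\to\int(v-\beta z)\qquad\text{uniformly as }N\to\infty .
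\]
Lemma~\ref{lem:norms}(iv) now gives
\begin{equation}\label{eq:liminf}
\liminf_{N\to\infty}\frac1NF_\beta\Bigl(G+N\int g\Bigr)\ge\|v-\beta z\|_T>\frac{\|g\|_T}{\sin\pi H+\eta}.
\end{equation}
Here $g\ne0$, since $v \ne 0$ and $g=-v$ where $v>0$. Apply \eqref{eq:liminf} to $G=\sigma B^H$. By Lemma~\ref{lem:gauss}(ii), for all large $N$,
\[
\Prob\Bigl(F_\beta(\sigma B^H)>\frac{N\|g\|_T}{\sin\pi H+\eta}\Bigr)\ge\overline\Phi(N\|g\|_T).
\]
Let $N\to\infty$ and then $\eta\downarrow0$.
\end{proof}

\begin{remark}[Optimality in Theorem~\ref{thm:mr}]\label{rem:trunc}
Suppose that $y>0$, $y(0)=X_0$ and $\dot y+by-ay^{-\gamma}=f$ on $[0,T]$. Then $y-X_0$ solves \eqref{eq:ode} with right-hand side $f+aX_0^{-\gamma}-bX_0$ and
\[
\varphi(x)=aX_0^{-\gamma}-a\bigl(\max\{X_0+x,\min y\}\bigr)^{-\gamma}.
\]
Thus \eqref{eq:liminf} with $G=0$ and $\beta=0$ shows that, for any $T$ and $b$, the constant $\sin\pi H$ in Theorem~\ref{thm:mr} cannot be increased.
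\end{remark}

The second way is to hold the process near zero. There the drift is steep, and it picks up the roughness of the noise.

\begin{proposition}\label{prop:low2}
With $\varepsilon$ from \eqref{eq:eps}, $\ \limsup_{u\to\infty}\cT_0(u)/u^{2\alpha}\le C\varepsilon^{-2}$.
\end{proposition}

\begin{proof}
Assume that $a=T=1$ and $\sigma=\varepsilon$. Let $X$ be driven by $\varepsilon B^H_t-Nt$, and put $V=X^{-\gamma}$ and $x_N=N^{-1/\gamma}$. Let $\Lambda$ be the $\lambda$-H\"older constant of $\varepsilon B^H$.

Where $X\ge2x_N$, the total drift $V-bX-N$ is at most $-cN$. As $X$ stays positive, for large $N$ it must visit $(0,2x_N]$ before time $1/2$. Integrating from the last such visit, we find for $t\ge1/2$ that
\[
X_t\le2x_N+\sup_{r\ge0}(\Lambda r^\lambda-cNr)=2x_N+O\bigl(N^{-\lambda/(1-\lambda)}\bigr).
\]
Since $\lambda/(1-\lambda)>1/\gamma$, we have $X\le3x_N$ on $[1/2,1]$ with probability tending to one. On this event, the mean value theorem gives
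\begin{equation}\label{eq:XV}
|X_t-X_u|\le CN^{-1/\alpha}|V_t-V_u|,\qquad t,u\in[1/2,1].
\end{equation}

Divide $[1/2,1]$ into $n=\lceil N^{1/\alpha}\rceil$ intervals $J$ of length $\ell=1/(2n)$, and take $N$ so large that $b\ell\le1$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with zero integral. Let $\chi_J(t)=\chi((t-\min J)/\ell)$ and
\[
\zeta_J=\ell^{-H}\int_J\chi_J'(t)B^H_t\,dt .
\]
Multiplying the equation by $\chi_J'$ and integrating by parts, we obtain
\[
\varepsilon\ell^H\zeta_J=\int_J\chi_J'X\,dt+\int_J\chi_J(V-bX)\,dt .
\]
Both $\chi_J$ and $\chi_J'$ have zero integral. We may therefore subtract from $X$ and $V$ their values at $u\in J$, and then average over $u$. By \eqref{eq:XV}, the Cauchy--Schwarz inequality and the identity $1+2s=2H$,
\[
\varepsilon\ell^H|\zeta_J|\le\frac C\ell\iint_{J\times J}|V_t-V_u|\,dt\,du\le C\ell^H\cE_J(V)^{1/2}.
\]
Summing the squares and using Lemma~\ref{lem:norms}(i), we get $\|V\|_1^2\ge c\sum_J\zeta_J^2$.

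Each $\zeta_J$ is a centered Gaussian variable. The increments of $W$ inside $J$ contribute to it an independent summand distributed as $\int_0^1\chi'B^H\,dt$, which is nondegenerate. Hence $\Prob(|\zeta_J|<c)\le1/8$ for some $c$. By Markov's inequality, with probability at least $3/4$, at least half of the $\zeta_J$ satisfy $|\zeta_J|\ge c$. So, for large $N$, we have $\|V\|_1^2>cN^{1/\alpha}$ with probability at least $1/2$. The constant drift $-N$ has norm $CN/\varepsilon$, and Lemma~\ref{lem:gauss}(ii) gives
\[
\Prob\bigl(F_0(\varepsilon B^H)^2>cN^{1/\alpha}\bigr)\ge\overline\Phi(CN/\varepsilon).
\]
The assertion follows.
\end{proof}

\subsection{Upper bound for the tail}

Theorem~\ref{thm:mr} does not apply directly to \eqref{eq:model}, because $B^H$ has no derivative. We shall replace the noise by its linear interpolation on a partition that is fine only where $X$ is small. The next lemma controls the cost of doing so.

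Since $\alpha m=\alpha/(1-H)>1$, we can fix $q\ge m$, depending only on $H$ and $\alpha$, such that
\[
\nu:=\alpha m(1-2/q)>1 .
\]
For a function $h$ on $[0,1]$ and dyadic intervals $J\subset[0,1]$, put
\[
\xi_J(h)=|J|^{\lambda-H}\sup_{t,u\in J,\ t\ne u}\frac{|h_t-h_u|}{|t-u|^\lambda},
\qquad
\Xi_k(h)=\Bigl(2^{-k}\sum_{|J|=2^{-k}}\xi_J(h)^q\Bigr)^{1/q}.
\]

\begin{lemma}\label{lem:noise}
There is $C_0=C_0(H,\alpha)$ such that, a.s., $\Xi_k(B^H)\le C_0$ for all large $k$.
\end{lemma}

\begin{proof}
Kolmogorov's continuity theorem, applied after rescaling $J$ to $[0,1]$, gives $\E\xi_J(B^H)^q\le C$. Hence the medians of $\Xi_k(B^H)$ are bounded. For $g\in\cH_1$, H\"older's inequality gives $\xi_J(\int g)\le\|g\|_{L^m(J)}$. As $q\ge m$,
\[
\Xi_k\Bigl(\int g\Bigr)\le2^{-k/q}\|g\|_{L^m[0,1]}\le C2^{-k/q}[g]_1 .
\]
Since $\Xi_k$ is a seminorm, Lemma~\ref{lem:gauss}(i) with $\sigma=1$ and $r=2^{k/q}$ shows that $\Prob(\Xi_k(B^H)>C_0)\le\overline\Phi(2^{k/q})$ for a suitable $C_0$. The Borel--Cantelli lemma completes the proof.
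\end{proof}

\begin{proposition}\label{prop:up}
There is a Borel set $\cA$ of paths with uniformly bounded $\lambda$-H\"older constants such that $\Prob(\sigma B^H\in\cA)\ge\frac12$ and the following holds. For every $\eta>0$ there is $K<\infty$ such that, for all $G\in\cA$ and $g\in\cH_T$,
\begin{equation}\label{eq:up}
F_0\Bigl(G+\int g\Bigr)\le\Bigl(\frac1{\sin\pi H}+\eta\Bigr)\|g\|_T+C\bigl(\varepsilon\|g\|_T\bigr)^{1/(2\alpha)}+K .
\end{equation}
\end{proposition}

\begin{proof}
Assume that $a=T=1$ and $\sigma=\varepsilon$, and write $[\,\cdot\,]=[\,\cdot\,]_1$. The letter $K$ denotes constants that do not depend on $G\in\cA$ or on $g$. By Lemma~\ref{lem:noise}, for a large $n$ the set
\[
\cA=\bigl\{\varepsilon h:\ h_0=0,\ \ \xi_{[0,1]}(h)\le n,\ \ \Xi_k(h)\le C_0\text{ for all }k\ge n\bigr\}
\]
has probability at least $1/2$. Its elements have H\"older constants at most $\Lambda=\varepsilon n$. Let $\delta\in(0,1/4)$. Choose $k_0\ge n$ such that, for all $\ell\le2^{-k_0}$,
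\begin{equation}\label{eq:k0}
2\ell^{1-\alpha}<X_0,\qquad b\ell\le2^{-\gamma-2},\qquad
\Lambda\ell^{\lambda+\alpha-1}\le\min\{\delta/2,\,2^{-\gamma-2}\}.
\end{equation}
Fix $G=\varepsilon h\in\cA$ and $g\in\cH_1$. Write $\xi_J=\xi_J(h)$, and let $X$ be driven by $G+\int g$.

\emph{Step 1: the partition.}
Call a dyadic interval $J$ with $|J|\le2^{-k_0}$ good if $\min_JX\ge|J|^{1-\alpha}$. Since $X$ is positive and continuous, the maximal good intervals form a finite partition $\cP$ of $[0,1]$. We claim that
\begin{equation}\label{eq:S}
S:=\sum_{J\in\cP}\xi_J^2\le C[g]^{1/\alpha}+K .
\end{equation}

Suppose that a dyadic interval $J$ of length $\ell\le2^{-k_0}$ is not good. Then $X_t<\ell^{1-\alpha}$ for some $t\in J$. Let $t-r$ be the last time before $t$ at which $X=2\ell^{1-\alpha}$. On $[t-r,t]$ we have $X^{-\gamma}-bX\ge2^{-\gamma-1}\ell^{-\alpha}$, by \eqref{eq:k0}. Using the equation, the inequality $r^\lambda\le\ell^{\lambda-1}(\ell+r)$ and \eqref{eq:k0}, we get
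\[
\int_{t-r}^t|g|\,du\ge\ell^{1-\alpha}+2^{-\gamma-1}\ell^{-\alpha}r-\Lambda r^\lambda
\ge2^{-\gamma-2}\ell^{-\alpha}(\ell+r).
\]
The interval $J\cup[t-r,t]$ has length at most $\ell+r$. Therefore the uncentered Hardy--Littlewood maximal function $\mathcal Mg$ of $g\ind_{[0,1]}$ is at least $c\ell^{-\alpha}$ everywhere on $J$.

If $J\in\cP$ has length $2^{-k}$ with $k>k_0$, its parent is not good. So $J$ lies in the set $E_k=\{t\in[0,1]:\mathcal Mg(t)\ge c2^{k\alpha}\}$. By the maximal inequality and Lemma~\ref{lem:norms}(ii), $|E_k|\le C([g]2^{-k\alpha})^m$. H\"older's inequality gives
\[
\sum_{J\in\cP,\ |J|=2^{-k}}\xi_J^2\le2^k\,|E_k|^{1-2/q}\,\Xi_k(h)^2
\le C2^k\min\bigl\{1,\ ([g]^{1/\alpha}2^{-k})^{\nu}\bigr\}.
\]
Since $\nu>1$, the sum over $k>k_0$ is at most $C[g]^{1/\alpha}$. The intervals of length $2^{-k_0}$ contribute at most $C_0^22^{k_0}$. This proves \eqref{eq:S}.

\emph{Step 2: reduction to Theorem~\ref{thm:mr}.}
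Let $\widetilde G$ be the linear interpolation of $G$ on $\cP$, and put
\[
R=G-\widetilde G,\qquad y=X-R,\qquad w=y^{-\gamma},\qquad e=X^{-\gamma}-w .
\]
On an interval $J\in\cP$ of length $\ell$ we have $|R|\le2\Lambda\ell^\lambda\le\delta\ell^{1-\alpha}$, and hence $y\ge\ell^{1-\alpha}/2$. The function $y$ is absolutely continuous, $y(0)=X_0$, and
\[
\dot y+by-y^{-\gamma}=g+\widetilde G'-bR+e .
\]
The function $w$ and all terms on the right belong to $\cH_1$, by Lemma~\ref{lem:norms}(iii). Theorem~\ref{thm:mr}, applied as in Remark~\ref{rem:trunc}, yields
\begin{equation}\label{eq:w}
\sin(\pi H)\,[w]\le[g]+[\widetilde G']+b[R]+[e]+K .
\end{equation}

\emph{Step 3: the error terms.}
On $J\in\cP$, with $|J|=\ell$, we have
\[
|\widetilde G'|\le\varepsilon\xi_J\ell^{H-1},\qquad
|R|\le2\varepsilon\xi_J\ell^H,\qquad
|R_t-R_u|\le2\varepsilon\xi_J\ell^{H-\lambda}|t-u|^\lambda .
\]
Since $1-2s=2-2H$, it follows that
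\begin{equation}\label{eq:local}
\ell^{1-2s}\sup_J|\widetilde G'|^2\le\varepsilon^2\xi_J^2,\qquad
\ell^{1-2s}\sup_JR^2+\cE_J(R)\le C\varepsilon^2\xi_J^2\ell^2 .
\end{equation}
Further, $e=\Psi(w,R)$, where $\Psi(x,\rho)=(x^{-1/\gamma}+\rho)^{-\gamma}-x$. On $J$, the pair $(w,R)$ takes values in the rectangle $0<x\le2^\gamma\ell^{-\alpha}$, $|\rho|\le\delta\ell^{1-\alpha}$. In this rectangle $|\rho|x^{1/\gamma}\le2\delta$, and
\[
\Psi(x,0)=0,\qquad
|\partial_x\Psi|=\bigl|(1+\rho x^{1/\gamma})^{-\gamma-1}-1\bigr|\le C\delta,\qquad
|\partial_\rho\Psi|\le C/\ell .
\]
For the last bound we used $(1-\alpha)(1+\gamma)=1$. Hence, on $J$,
\[
|e|\le C|R|/\ell,\qquad
\cE_J(e)\le C\delta^2\cE_J(w)+C\ell^{-2}\cE_J(R).
\]
Sum over $J\in\cP$, using \eqref{eq:local}, the bound $b\ell\le1$, and parts (i) and (iii) of Lemma~\ref{lem:norms}. The result is
\begin{equation}\label{eq:errors}
[\widetilde G']+b[R]+[e]\le C\varepsilon\sqrt S+C\delta[w].
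\end{equation}

As $[w]<\infty$, the last term can be absorbed into the left side of \eqref{eq:w}. Also, $[X^{-\gamma}]\le[w]+[e]$. For $\delta$ small enough, \eqref{eq:S}, \eqref{eq:w} and \eqref{eq:errors} give
\[
[X^{-\gamma}]\le\Bigl(\frac1{\sin\pi H}+\eta\Bigr)[g]+C\varepsilon[g]^{1/(2\alpha)}+K .
\]
Division by $\varsigma=\varepsilon\Gamma(H+\frac12)$ proves \eqref{eq:up}.
\end{proof}

\subsection{The three regimes}

We now combine the bounds. Recall that $\cT_0(u)=-\log\Prob(a^2\cI_T>u)$ and $\varepsilon=\sigma a^{\alpha-1}T^{H+\alpha-1}$.

\begin{theorem}\label{thm:tail}
Let $X$ solve \eqref{eq:model}, with $1/2<H<1$ and $1-H<\alpha<1$. There is $C=C(H,\alpha)$ such that the following statements hold for all $X_0,a,\sigma,T>0$ and $b\ge0$.
\begin{enumerate}
\item[(i)] If $\alpha>1/2$, then $\lim_{u\to\infty}2\cT_0(u)/u=\sin^2\pi H$.
\item[(ii)] If $\alpha=1/2$, then
\[
\Bigl(\frac1{\sin\pi H}+C\varepsilon\Bigr)^{-2}
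\le\liminf_{u\to\infty}\frac{2\cT_0(u)}u
\le\limsup_{u\to\infty}\frac{2\cT_0(u)}u
\le\min\Bigl\{\sin^2\pi H,\ \frac C{\varepsilon^2}\Bigr\}.
\]
\item[(iii)] If $\alpha<1/2$, then
\[
\frac1{C\varepsilon^2}\le\liminf_{u\to\infty}\frac{\cT_0(u)}{u^{2\alpha}}
\le\limsup_{u\to\infty}\frac{\cT_0(u)}{u^{2\alpha}}\le\frac C{\varepsilon^2}.
\]
\end{enumerate}
Moreover, for $\alpha\ge1/2$ and $\beta\in\R$,
\begin{equation}\label{eq:beta}
\liminf_{u\to\infty}\frac{2\cT_\beta(u)}u\ge
\Bigl((1+|\beta|T)\Bigl(\frac1{\sin\pi H}+C\varepsilon\Bigr)+|\beta|T\Bigr)^{-2}.
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds for $\cT_0$ are Propositions~\ref{prop:low1} and~\ref{prop:low2}. By Proposition~\ref{prop:up} and Lemma~\ref{lem:gauss}(i),
\[
\Prob\Bigl(F_0(\sigma B^H)>\Bigl(\frac1{\sin\pi H}+\eta\Bigr)r+C(\varepsilon r)^{1/(2\alpha)}+K\Bigr)\le\overline\Phi(r),\qquad r>0 .
\]
As $r\to\infty$, the term $(\varepsilon r)^{1/(2\alpha)}$ is $o(r)$ in case (i), is linear in case (ii), and dominates in case (iii). Letting $r\to\infty$ and then $\eta\downarrow0$ gives the lower bounds.

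To prove \eqref{eq:beta}, let $X$ be driven by $G+\int g$ with $G\in\cA$, and put $k(t)=e^{-bt}$. Variation of constants gives
\[
X=(X_0k+G-b\,k*G)+k*(aX^{-\gamma}+g),
\]
where $*$ is convolution on $[0,T]$. The first bracket is bounded in the H\"older norm, uniformly over $\cA$. Convolution with $k$ commutes with $I^s$ and has norm at most $T$ on $L^2[0,T]$. Therefore $\|X\|_T\le T(F_0+\|g\|_T)+K$, and
\[
F_\beta\le(1+|\beta|T)F_0+|\beta|T\|g\|_T+K ,
\]
where $F_0$ and $F_\beta$ are evaluated at $G+\int g$. Now apply \eqref{eq:up} and Lemma~\ref{lem:gauss}(i) as before.
\end{proof}

\section{Exponential-martingale conditions and moments of the likelihood ratio}\label{sec:lik}

Let $\vartheta=(a,b)$ and $\vartheta'=(a',b')$ belong to $\Theta=(0,\infty)\times[0,\infty)$, the other parameters being fixed. Write $\Prob_\vartheta$ and $\E_\vartheta$ for the law of $X$ on $[0,T]$ and the corresponding expectation. Put
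\begin{gather*}
f(x)=(a'-a)x^{-\gamma}-(b'-b)x,\qquad
M_t=\frac1\varsigma\int_0^t\bigl(D^sf(X)\bigr)(u)\,dW_u,\\
L_t=\exp\bigl\{M_t-\tfrac12\langle M\rangle_t\bigr\},\qquad
\text{so that}\quad\langle M\rangle_t=\|f(X)\|_t^2 .
\end{gather*}
We first check that $L_T$ is always the likelihood ratio. The argument is the classical localization; compare \cite[Chapter~7]{LS}.

\begin{lemma}\label{lem:girsanov}
For all $\vartheta,\vartheta'\in\Theta$, the laws $\Prob_\vartheta$ and $\Prob_{\vartheta'}$ are equivalent, and $d\Prob_{\vartheta'}/d\Prob_\vartheta=L_T$.
\end{lemma}

\begin{proof}
Let $\tau_n$ be the first time at which $\|f(X)\|_t=n$, with $\tau_n=\infty$ if there is none. It is a nonanticipating functional of the path. By Girsanov's theorem,
$\widetilde W_t=W_t-\varsigma^{-1}\int_0^{t\wedge\tau_n}D^sf(X)\,du$
is a Wiener process under the measure with density $L_{T\wedge\tau_n}$. Up to time $T\wedge\tau_n$, the process $X$ solves \eqref{eq:model} with the parameter $\vartheta'$ and the noise built from $\widetilde W$. By pathwise uniqueness,
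\[
\E_\vartheta\bigl[L_T\ind_{\{X\in A,\ \tau_n>T\}}\bigr]=\Prob_{\vartheta'}(X\in A,\ \tau_n>T)
\]
for every Borel set $A$. The norm $\|f(X)\|_T$ is finite for every positive $\lambda$-H\"older path, so we can let $n\to\infty$ on both sides. Finally, $L_T$ is positive, and it is a functional of $X$, since $B^H$ and hence $W$ can be recovered from $X$.
\end{proof}

For $\alpha=1/2$, $\log L_T$ is the increment of the quasi-likelihood function $Q_T$ of \cite{MRY}. So the assumption in \cite[Remark~6]{MRY}, under which their estimator is the maximum likelihood estimator, is always satisfied.

We turn to the three expectations
\begin{equation}\label{eq:three}
\E_\vartheta e^{\langle M\rangle_T/2},\qquad
\E_\vartheta e^{M_T/2},\qquad
\E_\vartheta L_T^p\quad(p>1).
\end{equation}
The first two appear in the conditions of Novikov and Kazamaki. For $a'\ne a$, let $p_*$ be the solution in $(1,\infty)$ of
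\begin{equation}\label{eq:pstar}
\sqrt{p(p-1)}\,|a'-a|=\bigl(a+p(a'-a)\bigr)\sin\pi H .
\end{equation}
It exists and is unique. Indeed, the left side minus the right side is negative at $p=1$, and its derivative is at least $|a'-a|(1-\sin\pi H)>0$.

\begin{theorem}\label{thm:lik}
Let $1/2<H<1$, $1-H<\alpha<1$, and $\vartheta,\vartheta'\in\Theta$ with $a'\ne a$.
\begin{enumerate}
\item[(i)] Let $\alpha\ge1/2$. Each expectation below is finite for all sufficiently small $T$ under the inequality next to it, and is infinite for every $T>0$ under the opposite strict inequality:
\[
\begin{array}{ll}
\E_\vartheta e^{\langle M\rangle_T/2}: & \quad|a'-a|<a\sin\pi H,\\[1mm]
\E_\vartheta e^{M_T/2}: & \quad|a'-a|<(a+a')\sin\pi H,\\[1mm]
\E_\vartheta L_T^p,\ \text{ where }b'=b\text{ and }p>1: & \quad p<p_* .
\end{array}
\]
\item[(ii)] If $\alpha>1/2$ and $b'=b$, the finiteness statements in \textup{(i)} hold for every $T>0$.
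\item[(iii)] If $\alpha=1/2$ and $b'=b$, each expectation in \eqref{eq:three} is infinite for all sufficiently large $T$.
\item[(iv)] If $\alpha<1/2$ and $b'=b$, each expectation in \eqref{eq:three} is infinite for every $T>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\vartheta_r=(a_r,b_r)=\vartheta+r(\vartheta'-\vartheta)$. If $\vartheta_r\in\Theta$, Lemma~\ref{lem:girsanov} shows that $\exp\{rM_T-\frac12r^2\langle M\rangle_T\}$ is the density of $\Prob_{\vartheta_r}$ with respect to $\Prob_\vartheta$. Hence
\[
\E_\vartheta e^{M_T/2}=\E_{\vartheta_{1/2}}e^{\|f(X)\|_T^2/8},\qquad
\E_\vartheta L_T^p=\E_{\vartheta_p}e^{p(p-1)\|f(X)\|_T^2/2}\quad\text{if }\vartheta_p\in\Theta .
\]
By \eqref{eq:pstar}, $a_{p}>0$ for all $p$ between $1$ and some number larger than $p_*$. If one moment of $L_T$ is infinite, so are all higher moments. It is therefore enough to consider those $p$ for which $a_p>0$.

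Under the parameter $\vartheta_r$ we have $\|f(X)\|_T=|a'-a|F_\beta/a_r$, where $\beta=a_r(b'-b)/(a'-a)$. Thus the expectations in \eqref{eq:three} have the form $\E_{\vartheta_r}\exp\{\frac12\rho^2F_\beta^2\}$, with $r=0,\frac12,p$ and, respectively,
\[
\rho=\frac{|a'-a|}a,\qquad
\rho=\frac{|a'-a|}{a+a'},\qquad
\rho=\frac{\sqrt{p(p-1)}\,|a'-a|}{a_p}.
\]
Such an expectation is finite if $\rho^2<\liminf2\cT_\beta(u)/u$ and infinite if $\rho^2>\limsup2\cT_\beta(u)/u$, the tail being taken under $\vartheta_r$.

Each inequality in (i) says that $\rho<\sin\pi H$. So (i) follows from Proposition~\ref{prop:low1} and from \eqref{eq:beta}, whose right side tends to $\sin^2\pi H$ as $T\to0$. If $b'=b$, then $\beta=0$, and (ii)--(iv) follow from the three cases of Theorem~\ref{thm:tail}. In (iii) we use that $\varepsilon\to\infty$ as $T\to\infty$.
\end{proof}

\begin{remark}[Long horizons]
Let $\alpha=1/2$, and let $r_T$ be the supremum of all $r\ge0$ for which $\E\exp\{r^2\cI_T/2\}<\infty$. Theorem~\ref{thm:tail}(ii) shows that $r_T\to a\sin\pi H$ as $T\to0$, and that
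\[
c\,\frac{a^{3/2}}{\sigma}\,T^{\frac12-H}\le r_T\le C\,\frac{a^{3/2}}{\sigma}\,T^{\frac12-H}
\qquad\text{whenever }\sigma^2T^{2H-1}\ge a .
\]
\end{remark}

\begin{example}[A likelihood that both criteria miss]
Take the model of \cite{MRY}, that is, $\alpha=1/2$, with $H=5/6$, $a'=4a$ and $b'=b$. Then $\sin\pi H=1/2$ and $|a'-a|/(a+a')=3/5$. The conditions of Novikov and Kazamaki both fail for every $T>0$, for all $\sigma$ and $X_0$. Nevertheless, $L$ is a martingale by Lemma~\ref{lem:girsanov}. Equation \eqref{eq:pstar} gives $p_*=(7+2\sqrt{13})/9\approx1.58$, so the likelihood ratio has infinite variance for every $T>0$.
\end{example}

\end{document}
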